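# A Short Proof of the Beresnev–Mel'nikov Upper Bound for the Competitive Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beresnev and Mel'nikov bounded the Leader's optimal profit in the competitive facility location problem by the optimum of a classical facility location problem. The bound applies when the Follower breaks ties against the Leader and the profits from each consumer are nonnegative and nonincreasing along that consumer's preference order. We prove it under these assumptions directly, from one inequality and without auxiliary lemmas. Small examples show that none of the three assumptions can be omitted from the statement.

Keywords: *two-level programming, competitive facility location, noncooperative solution, upper bound*

## INTRODUCTION

Competitive facility location is a Stackelberg game. The Leader opens facilities, the Follower replies with its own, and a consumer can be served only by the open facility it likes best. Each side maximizes its income less its opening costs. Even evaluating one decision of the Leader requires solving the Follower's problem, so upper bounds given by single-level problems are useful.

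Beresnev [2] obtained such a bound for the linear case. Beresnev and Mel'nikov [4] extended it to profits that are nonincreasing along the consumers' preferences, and their theorem is the subject of this article. Later work includes branch-and-bound algorithms [3, 5] and bounds for models with capacities [6] or uncertain demand [7]. The simplest proof of the theorem known to us is that of [4]. We cite the later articles for context and have not compared their proofs with ours.

The idea of testing the Follower's reply by opening one more facility belongs to [4], and we keep it. It is the usual "add" move of local search; see [1] for relaxations of general two-level programs by local optimality. In [4], the test is an argument by contradiction. It starts from the assertion that certain sites are closed, redefines the assignment variables on three classes of consumers, and computes the change of profit class by class. A second lemma with three cases then leads to the theorem.

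Our simplification is to let the Follower serve everyone it can after the move, and to use only the fact that no consumer then pays it less. The tie-breaking rule turns this into a single strict inequality. Its outer terms show that the relevant sites are closed, and its middle term gives the condition that defines the bound. The classification of consumers, the preliminary assertion, and both lemmas become unnecessary.

Section 1 states the problem. Section 2 states and proves the bound. Section 3 shows that each assumption is needed.

## 1. STATEMENT OF THE PROBLEM

Let $I$ and $J$ be nonempty finite sets of sites and consumers. Opening a facility at site $i$ costs the Leader $f_i$ and the Follower $g_i$. Serving consumer $j$ from $i$ brings the profit $p_{ij}$. Consumer $j$ ranks the sites by a strict linear order $\succ_j$, where $k\succ_j i$ means that $k$ is better than $i$. We assume that

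$$p_{kj}\ge p_{ij}\quad\text{whenever } k\succ_j i,\qquad\text{and}\qquad p_{ij}\ge 0\quad\text{for all } i,j. \tag{1}$$

The first condition is explicit in [4]. The second is used there tacitly, in the proof of Lemma 2.

The Leader chooses $(0,1)$-variables $X=((x_i),(x_{ij}))$, and the Follower then chooses $(0,1)$-variables $Z=((z_i),(z_{ij}))$. The variables with one index open facilities, and those with two indices assign consumers. The profits of the two sides are

$$L(X,Z)=-\sum_{i\in I}f_ix_i+\sum_{j\in J}\Big(\sum_{i\in I}p_{ij}x_{ij}\Big)\Big(1-\sum_{i\in I}z_{ij}\Big), \tag{2}$$

$$F(Z)=-\sum_{i\in I}g_iz_i+\sum_{j\in J}\sum_{i\in I}p_{ij}z_{ij}. \tag{3}$$

The solutions $X$ and $Z$ are *admissible* if, respectively,

$$x_i+\sum_{k\mid i\succ_j k}x_{kj}\le 1,\qquad x_i\ge x_{ij},\qquad i\in I,\ j\in J, \tag{4}$$

$$x_i+z_i+\sum_{k\mid i\succ_j k}z_{kj}\le 1,\qquad z_i\ge z_{ij},\qquad i\in I,\ j\in J. \tag{5}$$

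In words, (4) says that $x_{ij}=1$ is allowed only if $i$ is the best of the Leader's facilities for $j$. Likewise, (5) says exactly that no site is opened by both sides, and that $z_{ij}=1$ is allowed only if $i$ belongs to the Follower and is the best of all open facilities for $j$. In that case the Follower *serves* $j$. The constraints do not oblige it to serve anyone.

An admissible pair $(X,\overline Z)$ is an *admissible noncooperative solution* if $\overline Z$ maximizes $F$ subject to (5) and, among all maximizers, minimizes $L(X,\cdot)$. Thus every $Z$ admissible for this $X$ satisfies

$$L(X,Z)<L(X,\overline Z)\quad\Longrightarrow\quad F(Z)<F(\overline Z). \tag{6}$$

Problem $(L,F)$ is to maximize $L(X,\overline Z)$ over the admissible noncooperative solutions.

## 2. UPPER BOUND FOR THE LEADER'S PROFIT

For $i,k\in I$ and $s\in J$, put

$$N_s(i)=\{l\in I\mid l\succ_s i\},\qquad J_s(k,i)=\{j\in J\mid k\in N_j(i)\subseteq N_s(i)\}.$$

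Put $h_{is}=1$ if

$$\sum_{j\in J_s(k,i)}p_{kj}<g_k\qquad\text{for every } k\in N_s(i), \tag{7}$$

and $h_{is}=0$ otherwise. This is the matrix of [4]: the set denoted there by $J(i)$, for $j_0=s$, consists of the consumers $j$ with $N_j(i)\subseteq N_s(i)$. A maximum over the empty set is taken to be zero.

**Theorem** (Beresnev and Mel'nikov [4]). *Under assumptions (1), every admissible noncooperative solution $(X,\overline Z)$ satisfies*

$$L(X,\overline Z)\le-\sum_{i\in I}f_ix_i+\sum_{j\in J}\max_{i\mid x_i=1}p_{ij}h_{ij}. \tag{8}$$

*In particular, the maximum of the right-hand side over all $(0,1)$-vectors $(x_i)$ is an upper bound for the optimal value of Problem $(L,F)$.*

*Proof.* We compare (2) and (8) consumer by consumer. Only positive terms of (2) matter, so let $s$ be a consumer not served in $\overline Z$, with $x_{is}=1$ and $p_{is}>0$. It suffices to prove $h_{is}=1$, that is, (7).

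Take any $k\in N_s(i)$. By (4), the Leader has no facility in $N_s(i)$. Let $Z$ be the admissible reply in which the Follower keeps its facilities, opens $k$ if it is closed, and serves every consumer it can. Let $\overline u_j$ and $u_j$ be its incomes from consumer $j$ in $\overline Z$ and $Z$.

Every consumer served in $\overline Z$ is served in $Z$ by the same or a better facility, so (1) gives $u_j\ge\overline u_j$ for all $j\in J$. The Leader gains no consumer and loses $s$. By (6), $F(Z)<F(\overline Z)$, and therefore

$$0\le\sum_{j\in J}(u_j-\overline u_j)<g_k(1-\overline z_k). \tag{9}$$

The outer terms of (9) force $\overline z_k=0$. As $k$ was arbitrary, all sites of $N_s(i)$ are closed in $(X,\overline Z)$. Hence, for each $j\in J_s(k,i)$, the best open facility is the Leader's $i$ before the move and the Follower's $k$ after it, so $u_j-\overline u_j=p_{kj}$. Discarding the other terms of the sum in (9), which are nonnegative, gives (7). The theorem is proved. □

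The proof never compares a profit of the Leader with a profit of the Follower, and it uses monotonicity only for the Follower. So (8) remains true for arbitrary $p_{ij}\ge0$ if the Follower has its own profits $q_{ij}$ satisfying (1), with $q$ in place of $p$ in (3) and (7).

## 3. NECESSITY OF THE ASSUMPTIONS

Besides the Follower's optimality, the proof uses the tie-breaking rule and the two conditions in (1). Each example below omits one of these three assumptions, keeps the other two, and violates the bound.

**Example 1** (tie-breaking). Take two sites and one consumer, with $2\succ_1 1$, $p_{11}=p_{21}=1$, $f=(0,1)$, and $g=(1,1)$. Then $h_{11}=0$ and $h_{21}=1$, so the bound is $0$. If the Leader opens site 1, the Follower's optimal profit is $0$. One optimal reply is to open nothing, and it lets the Leader earn $1$.

**Example 2** (monotonicity). Take three sites and two consumers, with $2\succ_1 1\succ_1 3$ and $2\succ_2 3\succ_2 1$. Let $p_{11}=p_{21}=1$ and $p_{32}=2$, with all other profits zero, and let $f=(0,1,1)$ and $g=(0,0,0)$. Then $h_{ij}=1$ only for $i=2$, so the bound is $0$. Suppose that the Leader opens site 1. The Follower earns $2$ by opening site 3 alone, and at most $1$ if it opens site 2. Thus the Leader keeps consumer 1 and earns $1$.

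**Example 3** (nonnegativity). Take one site and two consumers, with $f_1=g_1=0$, $p_{11}=2$, and $p_{12}=-1$. Then $h_{11}=h_{12}=1$, so the maximum of the right-hand side of (8) is $1$. The Leader earns $2$ by opening the site and assigning only consumer 1.
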